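# A primal sub-gradient method for structured classification with the optimal ranked sum of hinge losses

Claude

*Autonomous unpublished manuscript*

We bound the cumulative prediction loss of a structured sub-gradient method by a ranked sum of hinge losses, in which the $j$-th largest hinge loss of an example has weight $1/(j(j+1))$. The bound uses randomized predictions and holds for every symmetric cost. The ranked sum never exceeds the max-margin loss of earlier bounds and can be half of it. We prove that it is the smallest ordered weighted sum of hinge losses against which sublinear regret is possible, and that our regret term is optimal within a factor of $\sqrt2$. For metric costs, $K$-best inference suffices at the price of a factor $1+1/K$, which is also optimal. Finally, a random list of $m$ structures can compete with the $k$-best loss exactly when $k\le 4m-2$.

**Keywords:** structured classification, sub-gradient methods, prediction loss bounds, ordered weighted losses, $k$-best inference.

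## 1. Introduction

Structured support vector machines (Taskar *et al.*, 2004; Tsochantaridis *et al.*, 2005) attach a hinge loss to every incorrect output and charge an example with the largest one, the max-margin loss. Ratliff *et al.* (2006) showed that the cumulative prediction loss of the sub-gradient method exceeds the max-margin loss of a fixed parameter vector only by a sublinear term, which we call the regret.

Mančev and Todorović (2014) extended the Pegasos algorithm (Shalev-Shwartz *et al.*, 2011) to updates that average over several structures of one example. Their main theorem bounds the prediction loss by an average of hinge losses over sets selected during the run. Once the dependence on the run is removed, the leading term is again the max-margin loss. This leaves open whether averaging inside an example can give a smaller leading term.

The max-margin, $k$-best and averaged sum losses all belong to the ordered weighted family of Usunier *et al.* (2009). For the 0–1 cost, the $k$-best loss is known to bound the error of a list of $k$ labels (Lapin *et al.*, 2015; Reddi *et al.*, 2019). For two labels, it is classical that random rounding bounds the error by half of the hinge loss (see, e.g., Kalai *et al.*, 2008).

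Van der Hoeven (2020) used randomization to obtain horizon-independent regret in multiclass classification, including against a variant of the max-margin loss. Sakaue *et al.* (2024) extended this approach to structured Fenchel–Young losses with strongly convex regularizers, and remarked that their argument seems hard to apply to the hinge loss. Sakaue *et al.* (2025) treated drifting comparators.

Other surrogates are built from the geometry of the cost matrix (Fathony *et al.*, 2016; Nowak-Vila *et al.*, 2022) and lie outside the ordered weighted family. The restricted max-margin loss of the latter paper is at most ours for the 0–1 cost, but can exceed it for other metrics. That paper also expresses the Bayes risk of the max-margin loss through couplings of a label distribution with itself. We use the same duality.

In this paper we determine the smallest ordered weighted loss that can serve as the leading term for all symmetric costs, and give a method that attains it. The main new step is an explicit coupling in which every label sends at most a fraction $j/(j+1)$ of its mass to any $j$ other labels.

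Section 2 defines the losses. Section 3 recalls the earlier bound and states the algorithm. Section 4 proves the upper and lower bounds, and Section 5 discusses computation. Section 6 treats lists of predictions, and Section 7 concludes.

## 2. Problem definition

Examples $(x^n,y^n)$, $n=1,\dots,N$, arrive one at a time. The learner sees $x^n$, predicts $\hat y_n$ from a finite set $\mathcal Y_n$, then sees $y^n\in\mathcal Y_n$ and pays $L(y^n,\hat y_n)$. The feature map $\mathbf F$ and the cost $L\ge0$ are known, and $L(y,y)=0$. The cost is *symmetric* if $L(y,z)=L(z,y)$. It is a *metric* if it also satisfies the triangle inequality, as the Hamming cost does.

Put $\Delta\mathbf F_n(z)=\mathbf F(x^n,y^n)-\mathbf F(x^n,z)$. The hinge loss of a structure $z$ is

$$\ell_n(\mathbf w;z)=\max\big(0,\;L(y^n,z)-\mathbf w^{\mathsf T}\Delta\mathbf F_n(z)\big).$$

Let $\ell_{n,1}\ge\ell_{n,2}\ge\dots$ be these losses for $z\ne y^n$, sorted and padded with zeros. For weights $\beta_j\ge0$ with partial sums $\Phi(j)=\beta_1+\dots+\beta_j$, the *ordered weighted loss* is

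$$\ell_n^\beta(\mathbf w)=\sum_{j\ge1}\beta_j\ell_{n,j}(\mathbf w)=\int_0^\infty\Phi\big(|\{z:\ell_n(\mathbf w;z)>\sigma\}|\big)\,d\sigma. \tag{1}$$

The *$k$-best loss* has $\Phi(j)=\min(j,k)/k$. The case $k=1$ is the *max-margin* (MM) loss, and $k=|\mathcal Y_n|-1$ is the *averaged sum* (AS) loss.

We define the *ranked sum* (RS) loss by

$$\ell_n^{\rm RS}(\mathbf w)=\sum_{j\ge1}\frac{\ell_{n,j}(\mathbf w)}{j(j+1)}=\tfrac12\ell_{n,1}+\tfrac16\ell_{n,2}+\tfrac1{12}\ell_{n,3}+\cdots .$$

Its partial sums are $\varphi(j)=j/(j+1)$. Comparing partial sums in (1) gives

$$\tfrac12\ell_n^{\rm MM}\le\ell_n^{\rm RS}\le\Big(1-\frac1{|\mathcal Y_n|}\Big)\ell_n^{\rm MM},\qquad \ell_n^{\rm RS}\le\frac k2\,\ell_n^{k\text{best}}\quad(k\ge2). \tag{2}$$

The first inequality is an equality whenever only one structure violates the margin.

## 3. Structured sub-gradient algorithms

**3.1. Pegasos with the averaged sum loss.** The restricted Pegasos algorithm predicts the structure with the highest score. It averages its update over a set $B_n$ of structures whose hinge losses are at least that of the prediction. Suppose that $\|\Delta\mathbf F_n(z)\|\le R$ and $L\le1$, and let $\mathbf w^*$ minimize the AS risk with regularization parameter $\lambda$. Theorem 2 of Mančev and Todorović (2014) states that

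$$\sum_{n=1}^NL(y^n,\hat y_n)\le\sum_{n=1}^N\frac1{|B_n|}\sum_{z\in B_n}\ell_n(\mathbf w^*;z)+\frac{\lambda N}2\|\mathbf w^*\|^2+\frac{c(1+\ln N)}{2\lambda}, \tag{3}$$

where $c=(\sqrt\lambda+R)^2$ with projection and $c=4R^2$ without it. Their Corollary 1 replaces the first term on the right by $\sum_n\ell_n^{\rm MM}(\mathbf w^*)$.

**3.2. The method with the ranked sum loss.** Fix parameters $\mathbf w$ and an input $x$ with output set $\mathcal Y$. Write

$$s(z)=\mathbf w^{\mathsf T}\mathbf F(x,z),\qquad h(y,z)=L(y,z)+s(z)-s(y),$$

and, for any vector $a$, write $a(S)=\sum_{z\in S}a(z)$. For $U\subseteq\mathcal Y$ and $y\in\mathcal Y$, define

$$H_U(y)=\max\Big\{\sum_{z\in U\setminus y}a(z)h(y,z)\;:\;a\ge0,\ \ a(S)\le\varphi(|S|)\ \ \forall S\subseteq U\setminus y\Big\}. \tag{4}$$

For feasible $a$, the sum is at most $\int_0^\infty\varphi(|\{z\in U:h(y,z)>\sigma\}|)\,d\sigma$. This value is attained by the *ranked weights*, which give $1/(j(j+1))$ to the $j$-th largest positive $h(y,z)$ and zero to the nonpositive ones. In particular, $H_{\mathcal Y_n}(y^n)=\ell_n^{\rm RS}(\mathbf w)$.

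The algorithm has two versions.

- The *full version* uses $U=\mathcal Y$ and $\kappa=1$.
- The *$K$-best version* takes for $U$ the $K$ structures with the highest scores $s(z)$ and uses $\kappa=1+1/K$. On examples with $|\mathcal Y|\le K$ it acts as the full version.

A distribution $\hat\pi$ on $U$ is *admissible* if

$$\sum_{z\in U}\hat\pi(z)L(y,z)\le\kappa H_U(y)\qquad\text{for all }y\in\mathcal Y. \tag{5}$$

This condition does not involve the true output.

> **Algorithm 1:** Sub-gradient method with the RS loss.
>
> **Input:** step size $\eta>0$.
>
> Set $\mathbf w_1:=\mathbf 0$. For $n:=1$ to $N$:
>
> 1. Form $U$ from $x^n$ and $\mathbf w_n$.
> 2. Draw $\hat y_n$ from an admissible distribution.
> 3. Receive $y^n$, and let $a_n$ be $\kappa$ times the ranked weights for $H_U(y^n)$.
> 4. Set $\mathbf g_n:=\sum_z a_n(z)\Delta\mathbf F_n(z)$ and $\mathbf w_{n+1}:=\mathbf w_n+\eta\,\mathbf g_n$.

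## 4. Theoretical analysis

The main task is to show that admissible distributions exist. By the minimax theorem, it will be enough to respond to each distribution $q$ of the true output. The next lemma constructs the response. Its extra point $0$ will represent the structures outside the $K$-best list.

**Lemma 1.** *Let $U$ be a nonempty finite set, let $0\notin U$, and let $q$ be a probability vector on $U_0=U\cup\{0\}$. There are numbers $r_y\ge r_0\ge0$, $y\in U_0$, such that $\pi(y)=r_yq_y$ is a probability vector and the weights*

$$a_y(z)=\tfrac12q_z(r_y+r_z),\qquad z\ne y,$$

*satisfy, for every $y\in U_0$,*

$$\sum_{z\ne y}a_y(z)\le1,\qquad a_y(S)\le\varphi(|S|)\quad\text{for all }S\subseteq U\setminus y. \tag{6}$$

*Proof.* Let $y_1$ have the largest mass in $U$, and put $p=q_{y_1}$.

*Case 1: $p\ge2/5$, and $q(S)\le4p/3$ for all $S\subseteq U\setminus y_1$ with $|S|=2$.* Take $r_{y_1}=1/p$ and all other $r_y=0$. For $y\ne y_1$, the only nonzero entry of $a_y$ is $1/2$. For $y=y_1$ we have $a_y(S)=q(S)/(2p)$. This is at most $1/2$ if $|S|=1$ and at most $2/3$ if $|S|=2$. The total weight is $(1-p)/(2p)\le3/4=\varphi(3)$, so (6) holds.

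*Case 2: otherwise.* Then $p<3/7$, since $p\ge3/7$ would give $1-p\le4p/3$. The function $f(\xi)=\xi/(1-2\xi)$ is convex on $[0,1/2)$, and $f(\xi)-\xi$ is nonnegative and increasing there. Put

$$W=q_0+\sum_{z\in U}f(q_z)\ge1,\qquad r_0=\frac1W,\qquad r_y=\frac1{W(1-2q_y)}\quad(y\in U).$$

Then $\pi$ is a probability vector and $r_y\ge r_0$. The first part of (6) follows from

$$2\sum_{z\ne y}a_y(z)=1+r_y(1-2q_y)\le1+1/W\le2 .$$

For the second part, fix $y$ and a nonempty $S\subseteq U\setminus y$. Let $\xi=q_y$ if $y\in U$, and $\xi=0$ if $y=0$. Put

$$t=|S|+1,\qquad\delta=1-\xi-q(S)\ge0,\qquad V=f(\xi)+\sum_{z\in S}f(q_z).$$

Then

$$W-V=\delta+\sum_{z\in U\setminus(S\cup\{y\})}\big(f(q_z)-q_z\big)\ge\delta. \tag{7}$$

Since $(1-\xi)/(1-2\xi)=1+f(\xi)$, we have

$$2Wa_y(S)=\sum_{z\in S}f(q_z)+\frac{q(S)}{1-2\xi}=V+1-\frac\delta{1-2\xi}.$$

The required inequality $a_y(S)\le1-1/t$ is therefore equivalent to $G\ge1$, where

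$$G=\Big(1-\frac2t\Big)V+\Big(2-\frac2t\Big)(W-V)+\frac\delta{1-2\xi}.$$

*(a) Suppose that $t\ge4$, or that $t=3$ and $\xi\ge1/5$.* Jensen's inequality gives $V\ge tf((1-\delta)/t)$, so

$$\Big(1-\frac2t\Big)V\ge1-\frac{t\delta}{t-2+2\delta}\ge1-\frac{t\delta}{t-2}.$$

By (7),

$$G\ge1+\delta\Big(2-\frac2t+\frac1{1-2\xi}-\frac t{t-2}\Big).$$

The bracket is at least $\frac32+1-2>0$ for $t\ge4$. It is at least $\frac43+\frac53-3=0$ for $t=3$ and $\xi\ge1/5$.

*(b) Suppose that $t=3$ and $\xi<1/5$.* Put $v=\xi+\delta=1-q(S)>0$. Jensen's inequality on the two elements of $S$ gives $V\ge\xi+(1-v)/v$. Hence

$$3G\ge V+7\delta\ge\frac1v+7v-1-6\xi\ge2\sqrt7-\frac{11}5>3 .$$

*(c) Suppose that $t=2$, with $S=\{z\}$.* Put $\alpha=1-2\xi$ and $\gamma=1-2q_z$, so that $\delta=(\alpha+\gamma)/2$. Then

$$G=(W-V-\delta)+\frac{1+\gamma+\alpha+\gamma/\alpha}2\ge(W-V-\delta)+\frac{(1+\sqrt\gamma)^2}2 .$$

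If $q_z\le\sqrt2-1$, then $\sqrt\gamma\ge\sqrt2-1$ and $G\ge1$.

Otherwise $p>\sqrt2-1>2/5$. Since Case 1 fails, two elements of $U\setminus y_1$ have total mass above $4p/3$. Each of them, and $y_1$ itself, has mass above $p/3>0.138$. One of these three elements differs from both $y$ and $z$, so (7) gives $W-V-\delta\ge f(0.138)-0.138>0.052$. Also $\gamma>1/7$, so $(1+\sqrt\gamma)^2/2>0.949$. Thus $G>1$. ■

**Lemma 2.** *An admissible distribution exists in the full version for every symmetric cost, and in the $K$-best version for every metric cost.*

*Proof.* In the full version put $I=U$. In the $K$-best version put $I=U\cup\{0\}$, let $\mu(y)=\frac1K\sum_{z\in U}L(y,z)$ for $y\in\mathcal Y$, and extend $L$, $s$ and hence $h$ by

$$L(0,z)=L(z,0)=\mu(z),\qquad L(0,0)=0,\qquad s(0)=\min_{z\in U}s(z).$$

Let $\mathcal C$ be the polytope of tuples $(\pi,(a_y)_{y\in I})$ in which $\pi$ is a distribution on $I$ and each $a_y$ is a nonnegative vector on $I\setminus y$ satisfying (6). If $0\in I$, require also that $a_0(z)\le\pi(z)$ for $z\in U$. We claim that some point of $\mathcal C$ satisfies

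$$\sum_{z\in I}\pi(z)L(y,z)\le\sum_{z\in I\setminus y}a_y(z)h(y,z)\qquad\text{for all }y\in I. \tag{8}$$

Both sides are linear on $\mathcal C$. By the minimax theorem, it suffices to find, for each distribution $q$ on $I$, a point that satisfies the $q$-average of (8).

Take the point from Lemma 1, with $q_0=0$ in the full version. It lies in $\mathcal C$, because $r_0\le r_z$ gives $a_0(z)\le\pi(z)$. The array

$$q_ya_y(z)=\tfrac12\big(q_y\pi(z)+q_z\pi(y)\big)$$

is symmetric, so the score differences cancel in the average. By the symmetry of $L$,

$$\sum_{y\ne z}q_ya_y(z)h(y,z)=\sum_{y\ne z}q_ya_y(z)L(y,z)=\sum_{y,z}q_y\pi(z)L(y,z).$$

This proves the claim. In the full version, (8) and (4) give (5) with $\hat\pi=\pi$.

In the $K$-best version, take a solution of (8) and put $\hat\pi(z)=\pi(z)+\pi(0)/K$. We show that each $y\in\mathcal Y$ satisfies

$$\sum_{z\in U}\hat\pi(z)L(y,z)\le\sum_{z\in U\setminus y}\Big(a(z)+\frac bK\Big)h(y,z) \tag{9}$$

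for some $a$ feasible in (4) and some $b$ with $0\le b\le1-a(U\setminus y)$.

For $y\in U$, the left sides of (8) and (9) agree. Moreover, $h(y,0)\le\frac1K\sum_{z\in U}h(y,z)$ and $h(y,y)=0$. So (9) holds with $a=a_y$ on $U\setminus y$ and $b=a_y(0)$.

For $y\notin U$, take $a=a_0$ and $b=1-a(U)$, and put $d(z)=\pi(z)-a(z)\ge0$. Inequality (8) at the point $0$, together with $s(y)\le s(0)$, gives

$$\sum_{z\in U}d(z)\mu(z)\le\sum_{z\in U}a(z)\big(s(z)-s(y)\big).$$

The triangle inequality gives $L(y,z)\le\mu(y)+\mu(z)$. Since $d(U)+\pi(0)=b$,

$$\begin{aligned}\sum_{z\in U}\hat\pi(z)L(y,z)&\le\sum_{z\in U}a(z)L(y,z)+\sum_{z\in U}d(z)\mu(z)+b\mu(y)\\&\le\sum_{z\in U}a(z)h(y,z)+b\mu(y).\end{aligned}$$

Now (9) follows from $\mu(y)\le\frac1K\sum_{z\in U}h(y,z)$.

Finally, a set $S\subseteq U\setminus y$ of size $j\le K$ receives in (9) a weight of at most

$$a(S)+\big(1-a(S)\big)\frac jK\le\varphi(j)+\big(1-\varphi(j)\big)\frac jK=\Big(1+\frac1K\Big)\varphi(j).$$

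By (4), the right side of (9) is at most $\kappa H_U(y)$. ■

We now combine Lemma 2 with the standard analysis of online gradient descent (Zinkevich, 2003). The second bound also uses the rescaling of the comparator that is familiar from perceptron bounds.

**Theorem 1.** *Run Algorithm 1 in the full version with a symmetric cost, or in the $K$-best version with a metric cost. For any sequence of examples and any vector $\mathbf u$, put*

$$\Lambda(\mathbf u)=\sum_{n=1}^N\min\big\{\kappa\,\ell_n^{\rm RS}(\mathbf u),\ \ell_n^{\rm MM}(\mathbf u)\big\},$$

*which equals $\sum_n\ell_n^{\rm RS}(\mathbf u)$ in the full version. If $\|\Delta\mathbf F_n(z)\|\le R$ for all $n$ and $z$, then*

$$\mathbb E\sum_{n=1}^NL(y^n,\hat y_n)\le\Lambda(\mathbf u)+\frac{\|\mathbf u\|^2}{2\eta}+\frac{\eta R^2N}2. \tag{10}$$

*If $\|\Delta\mathbf F_n(z)\|^2\le\rho^2L(y^n,z)$ for all $n$ and $z$, then, with $\theta=\eta\rho^2/2$,*

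$$\mathbb E\sum_{n=1}^NL(y^n,\hat y_n)\le(1+\theta)\Lambda(\mathbf u)+\frac{(1+\theta)^2}{4\theta}\rho^2\|\mathbf u\|^2. \tag{11}$$

*Proof.* Put $C_n=\sum_za_n(z)L(y^n,z)$. By (5) and the choice of $a_n$,

$$\mathbb E\,L(y^n,\hat y_n)\le C_n-\mathbf w_n^{\mathsf T}\mathbf g_n .$$

For any $\mathbf v$, the update gives

$$2\eta(\mathbf v-\mathbf w_n)^{\mathsf T}\mathbf g_n=\|\mathbf w_n-\mathbf v\|^2-\|\mathbf w_{n+1}-\mathbf v\|^2+\eta^2\|\mathbf g_n\|^2 .$$

Summing over $n$, we get

$$\mathbb E\sum_nL(y^n,\hat y_n)\le\sum_n\big(C_n-\mathbf v^{\mathsf T}\mathbf g_n\big)+\frac{\|\mathbf v\|^2}{2\eta}+\frac\eta2\sum_n\|\mathbf g_n\|^2. \tag{12}$$

The weights $a_n$ sum to at most one, since $\varphi\le1$ and $(1+1/K)\varphi(K)=1$. Hence $C_n-\mathbf u^{\mathsf T}\mathbf g_n\le\ell_n^{\rm MM}(\mathbf u)$. The vector $a_n/\kappa$, extended by zeros, is feasible in (4) with $U=\mathcal Y_n$. Hence also $C_n-\mathbf u^{\mathsf T}\mathbf g_n\le\kappa\ell_n^{\rm RS}(\mathbf u)$.

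Under the first assumption $\|\mathbf g_n\|\le R$, and $\mathbf v=\mathbf u$ in (12) gives (10). Under the second, convexity gives $\|\mathbf g_n\|^2\le\rho^2C_n$. The last term of (12) is then at most $\theta\sum_nC_n$, and $\mathbf v=(1+\theta)\mathbf u$ gives (11). ■

Choosing $\eta=D/(R\sqrt N)$ and using (2) yields the following.

**Corollary 1.** *Let the cost be symmetric and $\|\Delta\mathbf F_n(z)\|\le R$. For all $\|\mathbf u\|\le D$, the full version satisfies*

$$\mathbb E\sum_{n=1}^NL(y^n,\hat y_n)\le\sum_{n=1}^N\ell_n^{\rm RS}(\mathbf u)+RD\sqrt N\le\sum_{n=1}^N\ell_n^{2\text{best}}(\mathbf u)+RD\sqrt N .$$

For a direct comparison with (3), take $\eta=1/(\lambda N)$. The last two terms of (10) become $\frac{\lambda N}2\|\mathbf u\|^2+\frac{R^2}{2\lambda}$. The removal of the logarithm is a standard effect of the constant step size. The new part is the leading term, which can save half of the cumulative MM loss, an amount linear in $N$.

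Consider also $M$ classes with the 0–1 cost and inputs of norm at most $X$, so that $\rho^2=2X^2$. With $\theta=1/(M-1)$, the additive term in (11) is $M^2X^2\|\mathbf u\|^2/(2(M-1))$, the same as in Theorem 2 of van der Hoeven (2020). The comparator loss of the full version is then $\frac M{M-1}\ell_n^{\rm RS}\le\ell_n^{\rm MM}$.

We turn to optimality. Call weights $\beta$ *attainable* for a class of problems with bounded features if, for each problem and each $\mathbf u$, some learner satisfies

$$\mathbb E\sum_nL(y^n,\hat y_n)\le\sum_n\ell_n^\beta(\mathbf u)+o(N)$$

uniformly over sequences of length $N$. The learner may know $N$ and $\mathbf u$.

**Theorem 2.**

1. *For symmetric costs, and also for the 0–1 cost alone, $\beta$ is attainable if and only if $\Phi(j)\ge j/(j+1)$ for all $j$. For problems with $M$ structures, the same holds with $j\le M-1$. Thus every attainable loss is pointwise at least $\ell^{\rm RS}$.*
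2. *If the learner is deterministic, or if asymmetric costs are allowed, then $\beta$ is attainable if and only if $\beta_1\ge1$.*
3. *Suppose that the prediction must come from $K$ structures determined by the past examples and the current input. Then $\alpha\ell^{\rm RS}$ is not attainable for $\alpha<1+1/K$, even for the 0–1 cost.*
4. *For $M\ge2$ and $N\ge R^2D^2/2$, there is a problem with $M$ structures, the 0–1 cost and $\|\Delta\mathbf F_n(z)\|\le R$ on which every learner satisfies, for some sequence and some $\|\mathbf u\|\le D$,*
$$\mathbb E\sum_nL(y^n,\hat y_n)\ge\sum_n\ell_n^{\rm RS}(\mathbf u)+\Big(1-\frac1M\Big)RD\sqrt{N/2}.$$

*Proof.* 1. Sufficiency follows from (1) and Corollary 1. For necessity, use the 0–1 cost and a set $J$ of $j+1$ structures. Let a scalar feature be $0$ on $J$ and $-1$ elsewhere, let $u=1$, and draw the labels independently and uniformly from $J$. Exactly $j$ hinge losses equal one and the others vanish, so $\ell_n^\beta(u)=\Phi(j)$. Every learner has expected loss at least $j/(j+1)$ per example.

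2. With $K=1$, Algorithm 1 is deterministic, and (5) holds for any cost because $L(y,\hat y)\le h(y,\hat y)$. The proof of (10) then gives the usual MM bound, so $\beta_1\ge1$ suffices.

Against a deterministic learner, use two structures, the 0–1 cost and $\mathbf u=\mathbf 0$, and always choose the label that was not predicted. The learner pays one per example, while $\ell_n^\beta(\mathbf 0)=\beta_1$.

For asymmetric costs, take $L(1,2)=\varepsilon$, $L(2,1)=1$, scalar features $F(1)=\varepsilon$, $F(2)=0$, and $u=1$. Draw the labels independently, with probability $1/(1+\varepsilon)$ for label $1$. Either prediction has expected cost $\varepsilon/(1+\varepsilon)$, while $\mathbb E\,\ell_n^\beta(u)=\beta_1\varepsilon$. Letting $\varepsilon\to0$ gives $\beta_1\ge1$.

3. Use $K+1$ structures and $\mathbf u=\mathbf 0$, and always choose the omitted label. The learner pays one, while $\ell_n^{\rm RS}(\mathbf 0)=K/(K+1)$.

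4. Let $\mathbf F(x^n,z)=(R/\sqrt2)\,\mathbf e_{n,z}$ for orthonormal vectors $\mathbf e_{n,z}$, and draw the labels independently and uniformly. Every learner has expected total loss $(1-1/M)N$. For $\mathbf u=(D/\sqrt N)\sum_n\mathbf e_{n,y^n}$, every incorrect structure has hinge loss $1-RD/\sqrt{2N}\ge0$. So on every label sequence

$$\sum_n\ell_n^{\rm RS}(\mathbf u)=\Big(1-\frac1M\Big)\Big(N-RD\sqrt{N/2}\Big).$$

Averaging over the labels gives the claim. ■

By part 1, the smallest coefficient with which the $k$-best loss can bound the prediction loss is $\max(1,k/2)$. For the AS loss on $M$ structures it is $(M-1)/2$.

No choice of the sets $B_n$ in (3) gives the improvement of Theorem 1. On the sequence that defeats a deterministic learner in part 2, restricted Pegasos pays $N$, whereas Corollary 1 gives $N/2+O(\sqrt N)$.

## 5. Implementation issues

An admissible distribution is obtained by solving the linear inequalities (8) over $\mathcal C$. The exponentially many constraints in (6) have a compact form. Indeed, the sum of the $j$ largest entries of a vector $a$ equals

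$$\min_\tau\Big\{j\tau+\sum_z\max\big(0,a(z)-\tau\big)\Big\}$$

(Ogryczak and Tamir, 2003). This gives a linear program with $\mathcal O(|U|^3)$ variables and constraints.

The $K$-best version therefore needs one call to ordinary $K$-best inference, $\mathcal O(K^2)$ cost evaluations and one such program per example. It needs no loss-augmented inference. If $L\le1$ and $\|\mathbf u\|\le D$, then $\ell_n^{\rm RS}(\mathbf u)\le1+RD$. With $K=N$ and the step size of Corollary 1, (10) gives

$$\mathbb E\sum_nL(y^n,\hat y_n)\le\sum_n\ell_n^{\rm RS}(\mathbf u)+RD\sqrt N+1+RD .$$

For sequence labeling with the normalized Hamming cost, the $K$-best Viterbi algorithm thus attains the RS leading term in polynomial time.

## 6. Prediction with lists

A single prediction can compete with the $k$-best loss only for $k\le2$. Suppose now that the learner outputs a list $A_n$ of at most $m$ structures and pays $\min_{z\in A_n}L(y^n,z)$. The known top-$k$ bounds take $m=k$. Randomized lists can be about four times shorter.

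**Theorem 3.** *Let the cost be symmetric, $\|\Delta\mathbf F_n(z)\|\le R$ and $k\le4m-2$. Some learner with lists of size at most $m$ satisfies, for all $\|\mathbf u\|\le D$,*

$$\mathbb E\sum_{n=1}^N\min_{z\in A_n}L(y^n,z)\le\sum_{n=1}^N\ell_n^{k\text{best}}(\mathbf u)+RD\sqrt N .$$

*Even for the 0–1 cost, sublinear regret is impossible if $k>4m-2$. With deterministic lists it is impossible if $k>m$.*

*Proof.* The $k$-best loss is nonincreasing in $k$, so take $k=4m-2$. This loss is the maximum of $\sum_za(z)h(y^n,z)$ over weights with $0\le a(z)\le1/k$ and total at most one.

It suffices to find, for every distribution $q$, such weights $a_y$ with $q_ya_y(z)$ symmetric, and a random list $A$ with

$$\sum_yq_y\,\mathbb E\min_{z\in A}L(y,z)\le\sum_{y\ne z}q_ya_y(z)L(y,z). \tag{13}$$

The minimax argument of Lemma 2 then gives one distribution over lists whose expected cost is at most the $k$-best loss for every label. The proof of (10) applies with the maximizing weights in the update.

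Discard the structures outside the support of $q$, giving them zero weights, and number the others so that $q_1\ge q_2\ge\cdots$. Put $\omega_z=\min(1,q_z/\tau)$. Here $\tau=\min_zq_z$ if the support has at most $k$ elements, and otherwise $\tau$ is chosen so that $\sum_z\omega_z=k$. Call $z$ *heavy* if $\omega_z=1$ and *light* otherwise. Let the heavy structures be $1,\dots,d$.

For $z\ne y$ define

$$a_y(z)=\frac{q_z}{k\max(q_y,q_z,\tau)},\qquad b_y(z)=\begin{cases}2/k,&z\text{ heavy and }z<y,\\ \omega_z/k,&y\text{ and }z\text{ light},\\0,&\text{otherwise.}\end{cases}$$

The weights $a_y$ are feasible because $a_y(z)\le\omega_z/k$, and $q_ya_y(z)$ is symmetric. Moreover, $q_yb_y(z)+q_zb_z(y)=2q_ya_y(z)$. Since $L$ is symmetric, replacing $a$ by $b$ does not change the right side of (13).

The candidates for the list are the heavy structures $1,\dots,d$. If light structures exist, we add a candidate $d+1$, drawn from them with probabilities $\omega_z/(k-d)$. Put $p_i=\max(0,1-2(i-1)/k)$, so that $p_1=1$ and $\sum_{i\ge1}p_i=m$.

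We include candidate $i$ with probability $p_i$ by systematic sampling (Madow, 1949). That is, we lay half-open intervals of lengths $p_i$ end to end in $[0,m)$ and keep those hit by an independent uniform shift of the integers. The resulting list $A$ has between one and $m$ elements.

We claim that every set $Z$ containing $y$ satisfies

$$\Pr(A\cap Z=\emptyset)\le b_y(Z^c). \tag{14}$$

If $Z$ contains a heavy structure, let $i$ be the first one. Then $1,\dots,i-1$ are heavy, lie outside $Z$ and precede $y$. Hence

$$\Pr(A\cap Z=\emptyset)\le1-p_i\le2(i-1)/k\le b_y(Z^c).$$

Otherwise all of $Z$ is light, so $\omega(Z)\le k-d$ and $b_y(Z^c)=1-(\omega(Z)-d)/k$. In this case

$$\Pr(A\cap Z\ne\emptyset)\ge\frac{k-2d}k\cdot\frac{\omega(Z)}{k-d}=\frac1k\Big(\omega(Z)-\frac{d\,\omega(Z)}{k-d}\Big)\ge\frac{\omega(Z)-d}k .$$

This proves (14). Taking $Z=\{z:L(y,z)\le\sigma\}$ and integrating over $\sigma\ge0$ gives $\mathbb E\min_{z\in A}L(y,z)\le\sum_{z\ne y}b_y(z)L(y,z)$, and (13) follows.

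For the lower bounds take the 0–1 cost and $\mathbf u=\mathbf 0$. With $2m$ structures and independent uniform labels, every list misses with probability at least $1/2$. For $k>4m-2$, the $k$-best loss is only $(2m-1)/k<1/2$. With $m+1$ structures, a deterministic list can be made to miss on every example, while the $k$-best loss is $m/k<1$ for $k>m$. ■

## 7. Conclusion

Averaging over the structures of one example gives a strictly better prediction loss bound than the max-margin loss, provided that the cost is symmetric and the prediction is randomized. Neither condition can be dropped, and the weights $1/(j(j+1))$ are optimal. The gain is a factor of two when a single structure violates the margin, and it shrinks when many structures violate it equally. For lists of size $m$, randomization raises the largest usable $k$ from $m$ to $4m-2$.

For exponentially large output sets, we have shown efficiency only for single predictions under metric costs. Efficient versions for other symmetric costs and for lists remain open, as do the optimal ordered weights for lists with $m\ge2$.
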